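\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathbb{R}^{d\times n}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mx}{\mathcal{M}}

\title{Smooth Antisymmetrization at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural network model of a fermionic wave function has to be antisymmetric, and it has to be differentiated twice. Averaging an arbitrary smooth network over all $n!$ permutations meets both requirements, whereas the known averaging schemes of polynomial size guarantee only continuity. In this paper, we determine the cost of smoothness. We construct an explicit projection onto antisymmetric functions of $n$ particles in $\RR^d$ which preserves the class $C^k$ and evaluates the network at $\mathcal{O}(n\beta_d^k)$ permuted inputs, where $\beta_3=24^{1/3}$. We prove that this is optimal in both $n$ and $k$, up to a constant depending only on $d$, whenever $d\ge2$ and $k\le n/4$. With a random offset, the expected cost is bounded independently of $n$: for $C^2$ models in three dimensions it is $24+o(1)$ evaluations, which is again optimal. Approximation guarantees for unconstrained networks, in $C^k$ or in the Sobolev norms that control the energy and its variance, pass to the antisymmetric model with a loss polynomial in $n$. Finally, we show that symmetry is far more expensive than antisymmetry: an averaging scheme for symmetric functions which preserves a single derivative must use all $n!$ permutations.
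\end{abstract}

\maketitle

\section{Introduction}

Neural network wave functions are now among the most accurate tools for many-electron problems \cite{pfau,hermann}. Two constraints shape their design. The first is the Pauli principle. For $x=(x_1,\ldots,x_n)\in\X$ and $\sigma\in S_n$ it requires
\begin{equation}
\Psi(\sigma x)=(-1)^\sigma\Psi(x),\qquad\text{where }(\sigma x)_i=x_{\sigma^{-1}(i)}.
\end{equation}
The second is regularity. The energy involves $\nabla\Psi$, and variational Monte Carlo evaluates $\Delta\Psi$ at every sample. A useful ansatz must therefore have derivatives, and must approximate the derivatives of its target.

Most universality results control only the values of $\Psi$. The approximation in \cite{han} uses exponentially many determinants, and the single determinant of \cite{hutter} has discontinuous entries. The representations in \cite{chenlu,ye,fu} have polynomial size, with factors that are only guaranteed to be continuous. Carleo and Rossi \cite{carleo} recently treated derivatives. They proved that for $d\le3$, two fixed determinants with smooth symmetric coefficients give a dense subspace of the antisymmetric functions in $H^2$. This result is qualitative, and they leave the dependence of approximation rates on $n$ open.

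The work closest to ours is that of Dym, Lu and Mizrachi \cite{DLM}, which builds on frame averaging \cite{puny,frames}. One of their two ansatzes applies a linear projection to an unconstrained network, by averaging it over $\mathcal{O}(n^3)$ permutations chosen according to the input, or $\mathcal{O}(n^2)$ when a parameter is small. The projection is bounded in the uniform norm, so uniform approximation rates for ordinary networks become rates for antisymmetric ones. However, its weights are not differentiable, and it is only shown to preserve continuity. Their other ansatz uses piecewise linear features. Smooth averaging schemes have been designed for rotations \cite{pozd}, but for antisymmetry we know of none with polynomial size.

\subsection{Goals}
Our first goal is an efficient antisymmetric projection which is \textbf{smooth and stable}: it should preserve $k$ derivatives, and amplify errors in these derivatives by at most a polynomial in $n$. Such a projection reduces the approximation theory of antisymmetric models to that of unconstrained ones. Our second goal is to find the \textbf{optimal complexity} of such a projection, as a function of both $n$ and $k$.

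\subsection{Main Contributions}
We attain both goals. Our main result, Theorem \ref{thm:main}, states that for fixed $d\ge2$ and $k\le n/4$, the number of permutations which is necessary and sufficient for preserving $C^k$ is
\[
\Theta\big(n\,\beta_d^{\,k}\big),\qquad \beta_2=6^{1/2},\quad\beta_3=24^{1/3},\quad\ldots
\]
The cost is thus linear in $n$ for every fixed order of smoothness, and it is polynomial exactly when $k=\mathcal{O}(\log n)$.

The construction uses the fact that a smooth antisymmetric function vanishes to high order when many particles collide. We find the length scale at which the accumulated order of vanishing first exceeds $k$. We antisymmetrize exactly over the few particles that are clustered at this scale, and sort all the others. The weights that join different sortings have large derivatives when the scale is small, and the order of vanishing compensates for them exactly. The resulting projection is stable in $C^k$, and also in $H^{k+1}$ after a random relabeling of the inputs (Theorem \ref{thm:upper}). Consequently, any state which a polynomial-size network approximates well in the energy norm is approximated well by an exactly antisymmetric model of polynomial size.

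The lower bound combines polynomial interpolation on orbits with a topological argument. It allows arbitrary real weights. We also show that for symmetric functions, which need not vanish at collisions, nothing smaller than the whole group preserves even $C^1$. This contrasts with the continuous frames of polynomial size found in \cite{frames}.

\section{Smooth Representation of Antisymmetric Functions}

\subsection{Frames and the Order of Vanishing}
We use a broad notion of frame, which includes the operator of \cite{DLM}.

\begin{defn}[Antisymmetrizing Frame]\label{def:frame}
Let $\lambda_\sigma:\X\to\RR$, $\sigma\in S_n$, be arbitrary functions. The operator
\begin{equation}\label{eq:frame}
\E[f](x)=\sum_{\sigma\in S_n}\lambda_\sigma(x)(-1)^\sigma f(\sigma x)
\end{equation}
is a \emph{$C^k$ antisymmetrizing frame} if, for every $f\in C_c^\infty(\X)$,
\begin{enumerate}
\item $\E[f]$ is antisymmetric and of class $C^k$;
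\item $\E[f]=f$ whenever $f$ is antisymmetric.
\end{enumerate}
Its \emph{size at $x$} is the number of nonzero weights $\lambda_\sigma(x)$, and its \emph{size} is the maximum of this number over $x$. We write $M_-(n,d,k)$ for the smallest possible size. \emph{Symmetrizing} frames and $M_+(n,d,k)$ are defined in the same way, with symmetric functions and without the sign.
\end{defn}

List the monomials in $d$ variables by increasing degree, and let $\ell_1\le\ell_2\le\cdots$ be their degrees. Thus $\ell_1=0$ and $\ell_2=\cdots=\ell_{d+1}=1$. Define
\begin{equation}
\nu(s)=\ell_1+\cdots+\ell_s,\qquad \beta_d=\max_{s\ge2}\,(s!)^{1/\nu(s)}.
\end{equation}
Since $\nu(s)$ grows like $s^{1+1/d}$ and $s=2$ gives the value $2$, the maximum is attained and $\beta_d\ge2$. For $d=3$ it is attained at $s=4$. Indeed, $s!\le24^{\nu(s)/3}$ can be checked directly for $s\le10$, and it persists for larger $s$ because $s\le\binom{\ell_s+3}{3}\le24^{\ell_s/3}$ once $\ell_s\ge3$. Similarly, $\beta_2=6^{1/2}$ is attained at $s=3$.

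\begin{theorem}[Optimal Size of Smooth Frames]\label{thm:main}
For every $d\ge2$ there are constants $a_d,b_d>0$ such that, for all $n\ge2$ and $0\le k\le n/4$,
\begin{equation}
a_d\,n\,\beta_d^k\ \le\ M_-(n,d,k)\ \le\ b_d\,n\,\beta_d^k.
\end{equation}
The upper bound holds for all $k$, and $M_-(n,d,k)=n!$ once $k\ge\nu(n)-1$. In contrast, $M_+(n,d,k)=n!$ for every $k\ge1$.
\end{theorem}

We prove the upper bound in this section, and the lower bounds in Section \ref{sec:lower}.

For a partition $\pi$ of $[n]=\{1,\ldots,n\}$ with block sizes $s_1,s_2,\ldots$, let $S_\pi\subseteq S_n$ be the group of permutations preserving each block, and set $\nu(\pi)=\sum_b\nu(s_b)$. Then $|S_\pi|=\prod_b s_b!\le\beta_d^{\nu(\pi)}$. Merging blocks increases $\nu(\pi)$, because the sequence $\ell_i$ is nondecreasing. The next lemma is the familiar shell-filling rule for fermions.

\begin{lemma}\label{lem:vanish}
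A polynomial which is antisymmetric under $S_\pi$ and has degree less than $\nu(\pi)$ is zero. Consequently, if $g\in C^k$ is antisymmetric under $S_\pi$ and $z$ is fixed by $S_\pi$, then $\nabla^ig(z)=0$ for all $i\le\min\{k,\nu(\pi)-1\}$.
\end{lemma}
\begin{proof}
If $\prod_i x_i^{\alpha_i}$ has a nonzero coefficient, then the multi-indices $\alpha_i$ are distinct within each block. Its degree is therefore at least $\nu(\pi)$. For the second claim, apply the first to the polynomial $v\mapsto(v\cdot\nabla)^ig(z)$.
\end{proof}

\subsection{Stability and Approximation}
Let $Y=Y(d,k)$ be the largest value of $|S_\pi|$, for any number of particles, where $\pi$ arises from a partition with $\nu\le k$ by merging at most one pair of blocks. If the merged blocks have sizes $s$ and $t$, then
\[
|S_\pi|\le(s+t)!\,\beta_d^{k-\nu(s)-\nu(t)}\le\beta_d^k\,\big(2^ss!\,\beta_d^{-\nu(s)}\big)\big(2^tt!\,\beta_d^{-\nu(t)}\big).
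\]
The last two factors are bounded, so
\begin{equation}\label{eq:Y}
Y(d,k)\le C_d\,\beta_d^k.
\end{equation}
For $d=3$ and $k=0,1,2$, the values of $Y$ are $2$, $6$ and $24$.

We write $|\nabla^mf|$ for the Euclidean norm of the tensor of $m$th derivatives, and use the norms
\[
\|f\|_{C^k(Q)}=\max_{m\le k}\,\sup_Q|\nabla^mf|,\qquad\|f\|_{H^m(Q)}^2=\sum_{i\le m}\int_Q|\nabla^if|^2.
\]
Throughout, $Q=I^{d\times n}$ for an open interval $I$, which may be all of $\RR$. For $\tau\in S_n$ we put $\E_\tau[f]=\E[(-1)^\tau f\circ\tau]$. This only relabels the inputs of the network $f$, and possibly changes the sign of its output.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $d\ge1$, $k\ge0$, and set $N=2dn+1$. There is an explicit operator $\E$ of the form \eqref{eq:frame}, depending on an offset $t$, with the following properties.
\begin{enumerate}
\item \textbf{Smooth projection:} $\E$ maps every function to an antisymmetric one, fixes antisymmetric functions, and maps $C^k(\X)$ to itself.
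\item \textbf{Size:} The size of $\E$ is at most $NY$. For a random offset, its expected size at any given $x$ is at most $(1+2/N)Y$.
\item \textbf{Stability:} There is $C=C(d,k)$ such that, with $K=Cn^C$, for every offset and every $Q$,
\begin{align}
\|\E[f]\|_{C^k(Q)}&\le K\|f\|_{C^k(Q)},&&f\in C^k(\X),\label{eq:stabC}\\
\frac1{n!}\sum_{\tau\in S_n}\|\E_\tau[f]\|_{H^m(Q)}^2&\le K^2\|f\|_{H^m(Q)}^2,&&f\in H^m(Q),\ m\le k+1.\label{eq:stabH}
\end{align}
\end{enumerate}
\end{theorem}

With \eqref{eq:Y}, this gives the upper bound in Theorem \ref{thm:main}. Before turning to the construction, we record its consequence for approximation.

\begin{prop}\label{prop:approx}
Let $\Psi$ be antisymmetric. If $\Psi,f\in C^k(\X)$, then
\[
\|\Psi-\E[f]\|_{C^k(Q)}\le K\|\Psi-f\|_{C^k(Q)}.
\]
If $\Psi,f\in H^m(Q)$ with $m\le k+1$, then at least three quarters of all $\tau\in S_n$ satisfy
\[
\|\Psi-\E_\tau[f]\|_{H^m(Q)}\le2K\|\Psi-f\|_{H^m(Q)}.
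\]
\end{prop}
\begin{proof}
Every $\E_\tau$ fixes $\Psi$, so $\Psi-\E_\tau[f]=\E_\tau[\Psi-f]$. Now apply \eqref{eq:stabC}, or \eqref{eq:stabH} and Markov's inequality.
\end{proof}

\begin{remark}
The proposition applies to every architecture and every class of targets. For example, by \cite[Theorem 5.1]{deryck}, a function in $W^{s,\infty}([0,1]^D)$ with $s>k$ is approximated in $W^{k,\infty}$ to accuracy $\mathcal{O}(L^{k-s}\log^kL)$ by a tanh network with two hidden layers and $\mathcal{O}(L^D)$ neurons. For antisymmetric targets, exactly antisymmetric $C^k$ models now attain the same rate with $D=dn$. In electronic structure, the relevant norms are $H^1$, which controls the energy, and $H^2$, which controls the variance of the local energy. The choices $k=0$ and $k=1$, respectively, suffice for them.
\end{remark}

\subsection{Construction of the Frame}
If $k\ge\nu(n)$, then $n!\le Y$, and the full signed average has all the properties in Theorem \ref{thm:upper}. We therefore assume that $k<\nu(n)$. We use two classical tools: systems of shifted grids, as in Ostrand \cite{ostrand} and Chan \cite{chan}, and a partition of unity of Whitney type \cite{whitney}.

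\subsubsection{Critical boxes}
An \emph{offset} is a real sequence $t=(t_j)_{j\in\ZZ}$ with $t_{j+1}-t_j\in2^j\ZZ$, for instance $t=0$. For a \emph{random offset}, take $t_0$ uniform in $[0,1)$, put $t_j=t_0$ for $j<0$, and put $t_{j+1}=t_j+2^j\xi_j$ for $j\ge0$, with independent fair bits $\xi_j$. Each $t_j$ is then uniform modulo $2^j$.

Since $N$ is odd, for each \emph{color} $c\in[N]$ and each $j\in\ZZ$ there is an integer $e_{c,j}\equiv2^{-j}c\pmod N$. The grid of color $c$ and side $2^j$ is
\[
G_{c,j}=t_j+2^j\left(\ZZ+\frac{e_{c,j}}N\right)\subset\RR.
\]
Grids of one color are nested: $G_{c,j+1}\subset G_{c,j}$. The $N$ grids of a given side $h$ are disjoint, and their union has spacing $h/N$.

A \emph{box} of color $c$ and side $2^j$ is a connected component $B=B_1\times\cdots\times B_n$ of $(\RR\setminus G_{c,j})^{d\times n}$. We call the open cubes $B_i\subset\RR^d$ its \emph{cells}. The box lies in a unique \emph{parent} $\hat B=\hat B_1\times\cdots\times\hat B_n$ of the same color and twice the side. Let $\pi(B)$ be the partition which places $i$ and $i'$ together when $B_i=B_{i'}$. We call $B$ \emph{critical} if
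\begin{equation}
\nu(\pi(B))\le k<\nu(\pi(\hat B)).
\end{equation}
Passing to a parent cannot decrease $\nu$, so critical boxes of the same color are pairwise disjoint. The group $S_n$ permutes the critical boxes of each color.

We now attach a set of permutations to each critical box $B$. Order cells lexicographically by the centers of their parents, breaking ties lexicographically by their own centers. Scan the distinct cells of $B$ in this order, starting from the partition $\pi(B)$. Whenever a cell has the same parent as its predecessor, merge the two blocks which contain their particles. A complete scan would produce $\pi(\hat B)$. We stop as soon as $\nu$ exceeds $k$, and call the resulting partition $\pi^+(B)$.

Choose $\sigma_B$ so that the cells of $\sigma_BB$ are in nondecreasing order, and define
\begin{equation}
\F_B=\sigma_BS_{\pi^+(B)},\qquad A_Bf(x)=\frac1{|\F_B|}\sum_{\sigma\in\F_B}(-1)^\sigma f(\sigma x).
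\end{equation}
The permutation $\sigma_B$ is unique up to right multiplication by $S_{\pi(B)}\subseteq S_{\pi^+(B)}$, so $\F_B$ is well defined. By the stopping rule, $|\F_B|\le Y$. The scan does not use the labels of the particles, so $\F_{\tau B}=\F_B\tau^{-1}$. Hence, for $\tau\in S_n$ and $\gamma\in S_{\pi^+(B)}$,
\begin{equation}\label{eq:equiv}
A_{\tau B}f(\tau x)=(-1)^\tau A_Bf(x),\qquad A_Bf(\gamma x)=(-1)^\gamma A_Bf(x).
\end{equation}

\subsubsection{Weights}
Set $\delta=1/(4N^6)$. Let $\theta:\RR\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within distance $\delta$ of $\ZZ$ and to $1$ at distance at least $2\delta$, with $|\theta^{(m)}|\le C_m\delta^{-m}$. For a critical box $B$ of color $c$ and side $h=2^j$, pick any $p\in G_{c,j}$ and put
\[
u_B(x)=\mathbf 1_B(x)\prod_{i=1}^n\prod_{a=1}^d\theta\left(\frac{x_{i,a}-p}{h}\right).
\]
Thus $u_B\in C_c^\infty(B)$. Let $u_c$ be the sum of the $u_B$ of color $c$. It is a symmetric function with values in $[0,1]$. Our operator is
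\begin{equation}\label{eq:E}
\E[f]=\sum_{B\text{ critical}}w_B\,A_Bf,\qquad w_B=u_B\prod_{c<\operatorname{color}(B)}(1-u_c).
\end{equation}

To analyze it, let $\pi_\rho(x)$ be the partition of $[n]$ into the connected components of the graph which joins $i$ and $i'$ when $\|x_i-x_{i'}\|_\infty\le\rho$. Define the \emph{critical scale} and the \emph{singular set} by
\[
r(x)=\min\{\rho\ge0:\nu(\pi_\rho(x))>k\},\qquad\Sigma=\{x:r(x)=0\}.
\]
The function $r$ is finite because $k<\nu(n)$, and $|r(x)-r(y)|\le2|x-y|$. Every point of $\Sigma$ has two coinciding particles.

\begin{lemma}\label{lem:weights}
The weights have the following properties.
\begin{enumerate}
\item If $B$ is critical with side $h$ and $x\in\supp u_B$, then $2\delta h\le r(x)\le2h$.
\item If $x\notin\Sigma$, then $u_c(x)=1$ for some color $c$. For a random offset, $u_1(x)=1$ with probability at least $1-2/N^2$.
\item The $w_B$ form a smooth, locally finite partition of unity on $\X\setminus\Sigma$. If $B$ has side $h$, then $w_B\in C_c^\infty(B)$ and $|\nabla^mw_B|\le C_m(N^{14}/h)^m$.
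\end{enumerate}
\end{lemma}
\begin{proof}
Distances between particles are taken in $\|\cdot\|_\infty$.

\textbf{Scale.} Particles in different cells of $B$ are at distance at least $2\delta h$. So $\pi_\rho(x)$ refines $\pi(B)$ for $\rho<2\delta h$, which gives $r(x)\ge2\delta h$. Also, $\pi(\hat B)$ refines $\pi_{2h}(x)$, which gives $r(x)\le2h$.

\textbf{Covering.} Write $r=r(x)>0$, and choose powers of two with $r/2<h_0\le r$ and $N^3r\le h_1<2N^3r$. Call a color \emph{good} if every coordinate of $x$ is at distance at least $h_0/N^3$ from its grid of side $h_0$, and at distance more than $r$ from its grid of side $h_1$. By the spacing of the grids, each coordinate violates each of the two conditions for at most one color. At most $2dn=N-1$ colors are excluded, so a good color exists. For a random offset, color $1$ fails to be good with probability at most $4dn/N^3\le2/N^2$.

Let $c$ be good. By nesting, $x$ lies in a box of color $c$ for every side $h\ge h_0$. At side $h_0$, particles sharing a cell are at distance less than $r$, so $\nu\le k$. At side $h_1$, particles at distance at most $r$ share a cell, so $\nu>k$. Hence $x$ lies in a critical box of some side $h$ with $h_0\le h\le h_1/2<2N^3h_0$. Its coordinates are at distance at least $h_0/N^3>2\delta h$ from the corresponding grid, so $u_c(x)=1$.

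\textbf{Derivatives.} By (1) and the continuity of $r$, the supports of the $u_B$ avoid $\Sigma$ and are locally finite in its complement. The $u_c$ are therefore smooth there, and $w_B\in C_c^\infty(B)$. By (2), $\sum_Bw_B=1-\prod_c(1-u_c)=1$ outside $\Sigma$.

Let $x\in\supp u_B$. If $x\in\supp u_{B'}$ as well, then by (1) the side of $B'$ is at least $\delta h$. Every partial derivative of order $m$ of $u_B$, or of any $u_c$, is thus at most $C_m(\delta^2h)^{-m}$ at $x$. The Leibniz rule for $w_B$ produces at most $N^m$ terms, and $\nabla^mw_B$ has at most $N^m$ entries. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We check the properties in turn.

\textbf{Projection.} We have $w_{\tau B}(\tau x)=w_B(x)$, so $\E[f]$ is antisymmetric by \eqref{eq:equiv}. If $f$ is antisymmetric, then $A_Bf=f$ for all $B$, and $\E[f]=f$ outside $\Sigma$. On $\Sigma$, both functions vanish.

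\textbf{Smoothness.} Let $f\in C^k$. By local finiteness, $\E[f]$ is $C^k$ outside $\Sigma$. Fix $z\in\Sigma$, and let $\omega$ be the modulus of continuity of $\nabla^kf$ on a cube $[-R,R]^{d\times n}$ containing $z$ in its interior. Let $x\notin\Sigma$ be close to $z$, and suppose that $x\in\supp w_B$, where $B$ has side $h$. By Lemma \ref{lem:weights}, $h\le r(x)/(2\delta)\le|x-z|/\delta$.

The center of $\hat B$ is within distance $Nh$ of $x$ and is fixed by $S_{\pi^+(B)}$. Since $\nu(\pi^+(B))>k$, Lemma \ref{lem:vanish} and \eqref{eq:equiv} show that all derivatives of $A_Bf$ up to order $k$ vanish at this center. Taylor's theorem gives
\[
|\nabla^iA_Bf(x)|\le(Nh)^{k-i}\omega(Nh),\qquad 0\le i\le k.
\]
We combine this with the bound on the derivatives of $w_B$, and sum over the at most $N$ critical boxes containing $x$. This yields
\[
|\nabla^m\E[f](x)|=o\big(|x-z|^{k-m}\big)\quad\text{as }x\to z,\qquad0\le m\le k.
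\]
Extend each $\nabla^m\E[f]$ by zero to $\Sigma$. The extensions are continuous, and for $m<k$ they are differentiable at every $z\in\Sigma$, with derivative zero. Hence $\E[f]\in C^k(\X)$.

\textbf{Size.} A point lies in at most one critical box of each color, and each box contributes at most $Y$ permutations. If $u_1(x)=1$, only one box contributes, and if $x\in\Sigma$, none does. By Lemma \ref{lem:weights}, the expected size is at most $Y+NY\cdot2/N^2$.

\textbf{Stability} is proved in Appendix A.
\end{proof}

\textbf{Complexity.} The scale $r(x)$ is found by Kruskal's algorithm. By Lemma \ref{lem:weights}, only $\mathcal{O}(\log N)$ sides need to be examined for each color, and each examination amounts to sorting $n$ cells. The weights and cosets in \eqref{eq:E} are therefore found with $\mathcal{O}(N^2\log^2N)$ operations, counting rounding and evaluations of $\theta$ as single operations.

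\begin{remark}
For electrons with spin, antisymmetry is imposed within each spin species. The construction and its proof carry over if we sort each species separately, and allow particles to share a block, or an edge of the graph, only when their spins agree.
\end{remark}

\section{Lower Bounds for Smooth Frames}\label{sec:lower}

\subsection{Antisymmetric Frames}
The lower bound is a product of two factors. Near a collision with pattern $\pi$, smoothness forces a frame to use entire cosets of $S_\pi$. As the remaining particles move, topology forces it to use many cosets at once. For the first factor we need interpolation polynomials on an orbit, of the kind used in the orbit method of Garsia and Haiman \cite{garsia}.

\begin{lemma}\label{lem:interp}
For every partition $\pi$ there is $v\in\X$, with $v_i=0$ on singleton blocks and with distinct $v_i$ within each block, such that the following hold.
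\begin{enumerate}
\item There is a homogeneous polynomial $D$ of degree $\nu(\pi)$, antisymmetric under $S_\pi$ and independent of the singleton particles, with $D(v)\ne0$.
\item For every $\gamma\in S_\pi$ and every transposition $\tau\in S_\pi$, some polynomial of degree less than $\nu(\pi)$ equals $1$ at $\gamma v$ and $\tau\gamma v$, and vanishes on the rest of the orbit $S_\pi v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the points in each non-singleton block generically, so that for every $i$ the first $i$ monomials are linearly independent on any $i$ of them. For a block of size $s$, form the determinant of the first $s$ monomials at its $s$ particles. The product $D$ of these determinants proves (1).

For (2), put $u=\gamma v$. Enumerate each block as $b_1,\ldots,b_s$, so that in its own block $\tau$ exchanges $b_1$ and $b_2$. Let $p_i$ be a polynomial on $\RR^d$ of degree at most $\ell_i$ which vanishes at $u_{b_1},\ldots,u_{b_{i-1}}$ and equals $1$ at $u_{b_i}$. In particular, $p_1=1$. Let $P(y)$ be the product of the factors $p_i(y_{b_i})$ over all blocks, with the factor $i=2$ omitted in the block of $\tau$. Its degree is at most $\nu(\pi)-1$.

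Suppose that $y\in S_\pi u$ and $P(y)\ne0$. Each factor forces $y_{b_i}=u_{b_j}$ for some $j\ge i$. Descending from $i=s$, we obtain $y=u$ or $y=\tau u$. At both of these points $P=1$.
\end{proof}

For the second factor we use cup products, following Lusternik and Schnirelmann and their use by Smale \cite{smale}. Linear lower bounds for continuous symmetrizing frames appear in \cite{frames}. The version needed here concerns signed weights on a torus of configurations.

\begin{lemma}\label{lem:torus}
Let $\Gamma=(\ZZ/2)^m$ act on $T=(S^1)^m$ by changing the signs of the factors, and let it act freely on a finite set $\Lambda$. Suppose that $W:T\to\RR^\Lambda\setminus\{0\}$ is continuous and equivariant, and that every value of $W$ has at most $L$ nonzero entries. Then $m\le2L-2$.
\end{lemma}
\begin{proof}
For nonempty $J\subseteq\Lambda$, let $U_J\subseteq T$ be the open set where $\min_{j\in J}|W_j|>\max_{j\notin J}|W_j|$, an empty maximum being zero. The sets with $|J|\le L$ cover $T$, as we see by taking $J$ to be the support of $W$. Distinct sets $J$ of equal cardinality give disjoint sets $U_J$. Let $V_s$ be the image of $\bigcup_{|J|=s}U_J$ in the torus $T/\Gamma$, and let $e(s)$ be the exponent of $2$ in $s$.

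The cohomology of $T/\Gamma$ modulo $2$ is an exterior algebra on $m$ generators. Its classes of degree one correspond to the double covers $T/\ker\chi\to T/\Gamma$, where $\chi$ is a character of $\Gamma$. If $|J|=s$, the stabilizer $\Gamma_J$ acts freely on $J$, so its rank is at most $e(s)$. The image of $U_J$ is $U_J/\Gamma_J$, and a character which is trivial on $\Gamma_J$ gives a trivial cover of this image. The restrictions of the degree one classes to it therefore span a space of dimension at most $e(s)$. Their squares vanish, so any product of $e(s)+1$ of them vanishes there. The same holds on $V_s$, which is a disjoint union of such images.

Suppose that $m\ge\sum_{s\le L}(e(s)+1)$. We can then choose $L$ products of generators, with no generator used twice, such that the $s$th product vanishes on $V_s$. Since $V_1,\ldots,V_L$ is an open cover, the product of these $L$ classes is zero. This is impossible in the exterior algebra. Hence $m<L+e(L!)\le2L-1$.
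\end{proof}

\begin{theorem}\label{thm:lower}
Let $\E$ be a $C^k$ antisymmetrizing frame, and let $\pi$ be a partition of $[n]$ with $n_1$ singleton blocks.
\begin{enumerate}
\item If $\nu(\pi)\le k+1$, then the size of $\E$ is at least $|S_\pi|$.
\item If $\nu(\pi)\le k$ and $d\ge2$, then the size of $\E$ is at least $|S_\pi|(n_1+3)/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the particles of $x$ are distinct, the values of a test function on the orbit of $x$ can be prescribed freely. Definition \ref{def:frame} then gives
\begin{equation}\label{eq:weights}
\sum_\sigma\lambda_\sigma(x)=1,\qquad\lambda_\sigma(\tau x)=\lambda_{\sigma\tau}(x).
\end{equation}
Write $\nu=\nu(\pi)$, and take $v$ and $D$ from Lemma \ref{lem:interp}. Let $z$ be any configuration in which two particles coincide exactly when they share a block. For small $\epsilon>0$, the particles of $z+\epsilon v$ are distinct.

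Let $\phi\in C_c^\infty(\X)$ equal $1$ near the origin, with support much smaller than the distances between distinct points of the orbit of $z$. For a polynomial $P$, set $f_{\sigma,P}(y)=(\phi P)(\sigma^{-1}y-z)$. For all $x$ near $z$,
\begin{equation}\label{eq:test}
\E[f_{\sigma,P}](x)=(-1)^\sigma\sum_{\gamma\in S_\pi}\lambda_{\sigma\gamma}(x)(-1)^\gamma P(\gamma x-z).
\end{equation}

\textbf{Entire cosets.} Suppose that $\nu\le k+1$, and let $P$ be homogeneous of degree $i<\nu$. By Lemma \ref{lem:vanish}, $\E[f_{\sigma,P}](z+\epsilon v)=o(\epsilon^i)$. Dividing \eqref{eq:test} by $\epsilon^i$ gives
\[
\sum_{\gamma\in S_\pi}\lambda_{\sigma\gamma}(z+\epsilon v)(-1)^\gamma P(\gamma v)\longrightarrow0\qquad\text{as }\epsilon\to0.
\]
By linearity, this holds for every $P$ of degree less than $\nu$. We apply it to the polynomials of Lemma \ref{lem:interp}(2). Since transpositions generate $S_\pi$, we obtain
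\begin{equation}\label{eq:equal}
\lambda_{\sigma\gamma}(z+\epsilon v)-\lambda_\sigma(z+\epsilon v)\longrightarrow0\qquad\text{for all }\sigma\in S_n,\ \gamma\in S_\pi.
\end{equation}
By \eqref{eq:weights}, for each small $\epsilon$ some weight is at least $1/n!$. For small $\epsilon$, all the weights in its coset are then nonzero. This proves (1).

\textbf{Limiting weights.} Now suppose that $\nu\le k$. Let $z'$ be close to $z$ and differ from it only in singleton particles. With $P=D$, equation \eqref{eq:test} becomes
\[
\E[f_{\sigma,D}](z'+\epsilon v)=(-1)^\sigma\epsilon^\nu D(v)\sum_{\gamma\in S_\pi}\lambda_{\sigma\gamma}(z'+\epsilon v).
\]
By Lemma \ref{lem:vanish} and Taylor's theorem, the following limit exists:
\[
W_{\sigma S_\pi}(z'):=\lim_{\epsilon\to0}\sum_{\gamma\in S_\pi}\lambda_{\sigma\gamma}(z'+\epsilon v)=(-1)^\sigma\frac{(v\cdot\nabla)^\nu\E[f_{\sigma,D}](z')}{\nu!\,D(v)}.
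\]
It is continuous in the singleton particles, because $\E[f_{\sigma,D}]\in C^k$. By \eqref{eq:weights}, these limits sum to one over the set of cosets $\Lambda=S_n/S_\pi$. By \eqref{eq:equal}, if $W_{\sigma S_\pi}(z)\ne0$, then all weights in that coset are nonzero at $z+\epsilon v$ for small $\epsilon$. So if $\E$ has size $M$, the vector $W(z)$ has at most $M/|S_\pi|$ nonzero entries.

\textbf{Many cosets.} Form $m=\lfloor n_1/2\rfloor$ pairs of singleton particles. Place the $i$th pair at $y_i\pm\zeta_i$, where $\zeta_i$ ranges over a unit circle centered at the origin of $\RR^d$. Keep the centers $y_i$ and the positions of the other blocks fixed and far apart. This gives a torus $T$ of configurations $z$.

The transpositions of the pairs generate a group $\Gamma\cong(\ZZ/2)^m$, which acts on $T$ by sign changes. It fixes $v$, commutes with $S_\pi$, and meets $S_\pi$ trivially. So it acts freely on $\Lambda$ by right multiplication, and $W$ is equivariant by \eqref{eq:weights}. Lemma \ref{lem:torus} gives $M/|S_\pi|\ge(m+2)/2\ge(n_1+3)/4$.
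\end{proof}

\begin{remark}
The points $z+\epsilon v$ in part (1) do not depend on $\E$. By Fatou's lemma, for any random $C^k$ antisymmetrizing frame, the supremum over $x$ of the expected size is also at least $|S_\pi|$. For $d=3$ and $k=0,1,2$, a single block of size $k+2$ gives $2$, $6$ and $24$. The expected sizes in Theorem \ref{thm:upper} are thus optimal in these cases, up to the factor $1+2/N$.
\end{remark}

\subsection{Symmetric Frames}
An antisymmetrizing frame can stop resolving collisions once their order of vanishing exceeds $k$. A symmetrizing frame has to resolve all of them.

\begin{theorem}\label{thm:sym}
For all $n,d\ge1$, every $C^1$ symmetrizing frame has size $n!$.
\end{theorem}
\begin{proof}
Write $\E[f](x)=\int f\,d\mu_x$, where $\mu_x$ is a signed measure on the orbit of $x$. It has total mass one, since $\E$ fixes symmetric functions. We prove the following claim by descending induction on $s$: there is a configuration $x$ with $x_1=\cdots=x_s$, and no other coincidences, such that $\mu_x$ gives nonzero mass to every point of the orbit. For $s=n$ the orbit is a single point, and the case $s=1$ is the theorem.

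Let $x$ satisfy the claim for some $s\ge2$. Let $x^\epsilon$ be obtained by adding $\epsilon$ to the first coordinate of particle $s$, and $\tilde x^\epsilon$ by doing so for all the particles $1,\ldots,s$. Fix $y$ in the orbit of $x$. Near $y$, the orbit of $\tilde x^\epsilon$ has one point, while the orbit of $x^\epsilon$ has $s$ points, one for each index $a$ of the coinciding particles of $y$. Let $m_a(\epsilon)$ be the mass which $\mu_{x^\epsilon}$ gives to the point with index $a$.

Take a bump function $\phi$ with small support, equal to $1$ near $y$. Put $f(y')=\phi(y')(y'_{a,1}-y_{a,1})$ and $F=\E[f]$. For small $\epsilon$,
\[
F(x)=0,\qquad F(x^\epsilon)=\epsilon\,m_a(\epsilon),\qquad F(\tilde x^\epsilon)=\epsilon\,\E[\phi](\tilde x^\epsilon).
\]
The function $F$ is symmetric and $C^1$, so the derivatives $\partial F/\partial x_{i,1}$, $i\le s$, agree at $x$. By the third identity, their sum is $\E[\phi](x)=\mu_x(\{y\})$. By the second, $m_a(\epsilon)\to\mu_x(\{y\})/s\ne0$. This holds for all $y$ and $a$, so for small $\epsilon>0$ the configuration $x^\epsilon$ satisfies the claim for $s-1$.
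\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Theorem \ref{thm:upper} and \eqref{eq:Y}. For the lower bound, let $s$ attain the maximum defining $\beta_d$. Let $\pi$ consist of $b=\lfloor k/\nu(s)\rfloor$ blocks of size $s$, together with singletons. Since $\nu(s)\ge s-1\ge s/2$, these $b$ blocks contain at most $2k\le n/2$ particles. Moreover, $\nu(\pi)\le k$ and $|S_\pi|=\beta_d^{b\nu(s)}\ge\beta_d^k/s!$. Theorem \ref{thm:lower}(2) gives
\[
M_-(n,d,k)\ge\frac{n\,\beta_d^k}{8\,s!}.
\]
For $k\ge\nu(n)-1$, apply Theorem \ref{thm:lower}(1) to the partition with one block. The statement about $M_+$ follows from Theorem \ref{thm:sym}.
\end{proof}

\section{Conclusions}
For every fixed order of smoothness, any network can be made exactly antisymmetric with a linear number of evaluations in the worst case, a bounded number on average, and a polynomial loss in accuracy. The dependence of the cost on both the number of particles and the number of derivatives is optimal. The saving comes from the Pauli principle itself, and for symmetric functions it disappears at the first derivative.

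These results have three limitations. The lower bounds concern linear operators which evaluate the network on the orbit of the input, so they do not cover other sample points or architectures with built-in symmetry. Proposition \ref{prop:approx} transfers approximations, but does not assert that a given wave function has a small unconstrained network. Finally, the exponent in the stability constant is large, and we have not tested the construction numerically.

\section{Appendix A: Quantitative Bounds for the Frame}
We prove \eqref{eq:stabC} and \eqref{eq:stabH} for the operator \eqref{eq:E}. Both follow from one pointwise estimate by maximal functions, in the style of \cite{bojarski}. Below, $C$ denotes constants depending only on $d$ and $k$.

Set $q=2d(k+1)$. For a lower semicontinuous function $F\ge0$, let $\Mx F(x)$ be the supremum of the averages of $F$ over all axis-parallel rectangles of dimension at most $q$ which contain $x$. We include dimension zero, so $\Mx F\ge F$. The operator $\Mx$ is monotone and sublinear, preserves lower semicontinuity, commutes with permutations, and does not increase the supremum. For a fixed set of coordinate directions, the averages are dominated by a composition of at most $q$ one-dimensional Hardy--Littlewood maximal operators. There are at most $(dn+1)^q$ such sets, so
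\begin{equation}\label{eq:maximal}
\|\Mx F\|_{L^2}\le Cn^C\|F\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:pointwise}
Let $m\le k+1$, $f\in C^m(\X)$ and $F=\mathbf 1_Q|\nabla^mf|$. For every critical box $B$ and every $x\in B\cap Q$,
\begin{equation}
|\nabla^m(w_BA_Bf)(x)|\le\frac{Cn^C}{|\F_B|}\sum_{\sigma\in\F_B}(\Mx^mF)(\sigma x).
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ be the side of $B$, and write $g=A_Bf$ and $\pi=\pi^+(B)$. A partition with $\nu\le k$ has at most $2k$ particles in non-singleton blocks, so $\pi$ has at most $2k+2$. Let $R$ be the set of configurations $y$ with $y_i=x_i$ for the singletons of $\pi$, and $y_i\in\hat B_i\cap I^d$ for the other particles. This is a rectangle in $Q$ which contains $x$, has dimension at most $q$, and has sides at most $2h$. It is invariant under $S_\pi$.

By \eqref{eq:equiv}, the polynomial $v\mapsto\int_R(v\cdot\nabla)^ig$ is antisymmetric under $S_\pi$. For $i<m$ its degree is at most $k<\nu(\pi)$, so it vanishes by Lemma \ref{lem:vanish}. Thus $\nabla^ig$ has mean zero on $R$.

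Fix $y\in R$, and average $\nabla^ig$ over the coordinates of $R$ one at a time. The $a$th step changes its value at $y$ by at most $2h$ times the average of $|\nabla^{i+1}g|$ over the first $a$ coordinates. After the last step the value is zero. Hence
\[
|\nabla^ig|\le2qh\,\Mx_R|\nabla^{i+1}g|\quad\text{on }R,
\]
where $\Mx_R$ uses only rectangles contained in $R$. Iterating, we obtain for $0\le i\le m$ that
\[
|\nabla^ig(x)|\le(2qh)^{m-i}\,\Mx^m\big(\mathbf 1_Q|\nabla^mg|\big)(x)\le\frac{(2qh)^{m-i}}{|\F_B|}\sum_{\sigma\in\F_B}(\Mx^mF)(\sigma x).
\]
By Lemma \ref{lem:weights}, $|\nabla^{m-i}w_B|\le C(N^{14}/h)^{m-i}$. The powers of $h$ cancel in the Leibniz rule, which proves the lemma.
\end{proof}

\textbf{Uniform bound.} A point lies in at most $N$ critical boxes, and the derivatives of $\E[f]$ up to order $k$ vanish on $\Sigma$. Lemma \ref{lem:pointwise} therefore gives $\sup_Q|\nabla^m\E[f]|\le Cn^C\sup_Q|\nabla^mf|$ for $m\le k$. This is \eqref{eq:stabC}.

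\textbf{Sobolev bound.} First let $f\in C_c^\infty(\X)$, and put $F_i=\mathbf 1_Q|\nabla^if|$. By Lemma \ref{lem:pointwise} and \eqref{eq:maximal}, the partial sums of \eqref{eq:E}, and their derivatives up to order $m$, are dominated on $Q$ by a fixed $L^2$ function. The series thus converges in $H^m(Q)$. Applying the lemma to $(-1)^\tau f\circ\tau$ and using the Cauchy--Schwarz inequality, we find that for $i\le m$ and almost every $x\in Q$,
\[
|\nabla^i\E_\tau[f](x)|^2\le Cn^C\sum_{B\ni x}\frac1{|\F_B|}\sum_{\sigma\in\F_B}(\Mx^iF_i)(\tau\sigma x)^2,
\]
where $B$ runs over critical boxes. When $\tau$ is uniform in $S_n$, so is $\tau\sigma$. Therefore
\[
\frac1{n!}\sum_{\tau}|\nabla^i\E_\tau[f](x)|^2\le\frac{Cn^CN}{n!}\sum_{\tau}(\Mx^iF_i)(\tau x)^2.
\]
Integrating over $Q$, using \eqref{eq:maximal} and summing over $i$ gives \eqref{eq:stabH}. The general case follows because restrictions of functions in $C_c^\infty(\X)$ are dense in $H^m(Q)$, and each $\E_\tau$, having bounded weights, is continuous on $L^2(Q)$. This completes the proof of Theorem \ref{thm:upper}. \qed

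\begin{thebibliography}{PSMF20}

\bibitem[BH93]{bojarski} B. Bojarski and P. Haj\l asz, \emph{Pointwise inequalities for Sobolev functions and some applications}, Studia Math. \textbf{106} (1993).

\bibitem[CR26]{carleo} G. Carleo and R. Rossi, \emph{A fixed universal determinant is variationally complete for continuum fermions}, arXiv:2608.14476.

\bibitem[Cha98]{chan} T. M. Chan, \emph{Approximate nearest neighbor queries revisited}, Discrete Comput. Geom. \textbf{20} (1998).

\bibitem[CL23]{chenlu} Z. Chen and J. Lu, \emph{Exact and efficient representation of totally anti-symmetric functions}, arXiv:2311.05064.

\bibitem[DRLM21]{deryck} T. De Ryck, S. Lanthaler and S. Mishra, \emph{On the approximation of functions by tanh neural networks}, Neural Networks \textbf{143} (2021).

\bibitem[DLS24]{frames} N. Dym, H. Lawrence and J. W. Siegel, \emph{Equivariant frames and the impossibility of continuous canonicalization}, ICML, 2024.

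\bibitem[DLM25]{DLM} N. Dym, J. Lu and M. Mizrachi, \emph{Bi-Lipschitz ansatz for antisymmetric functions}, arXiv:2503.04263.

\bibitem[Fu26]{fu} L. Fu, \emph{Fermi Sets: Universal and interpretable neural architectures for fermions}, arXiv:2601.02508.

\bibitem[GH93]{garsia} A. M. Garsia and M. Haiman, \emph{A graded representation model for Macdonald's polynomials}, Proc. Natl. Acad. Sci. USA \textbf{90} (1993).

\bibitem[HLL+22]{han} J. Han, Y. Li, L. Lin, J. Lu, J. Zhang and L. Zhang, \emph{Universal approximation of symmetric and anti-symmetric functions}, Commun. Math. Sci. \textbf{20} (2022).

\bibitem[HSN20]{hermann} J. Hermann, Z. Sch\"atzle and F. No\'e, \emph{Deep-neural-network solution of the electronic Schr\"odinger equation}, Nature Chemistry \textbf{12} (2020).

\bibitem[Hut20]{hutter} M. Hutter, \emph{On representing (anti)symmetric functions}, arXiv:2007.15298.

\bibitem[Ost65]{ostrand} P. A. Ostrand, \emph{Dimension of metric spaces and Hilbert's problem 13}, Bull. Amer. Math. Soc. \textbf{71} (1965).

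\bibitem[PSMF20]{pfau} D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes, \emph{Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks}, Phys. Rev. Research \textbf{2} (2020), 033429.

\bibitem[PC23]{pozd} S. Pozdnyakov and M. Ceriotti, \emph{Smooth, exact rotational symmetrization for deep learning on point clouds}, NeurIPS, 2023.

\bibitem[PAB+22]{puny} O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith and Y. Lipman, \emph{Frame averaging for invariant and equivariant network design}, ICLR, 2022.

\bibitem[Sma87]{smale} S. Smale, \emph{On the topology of algorithms, I}, J. Complexity \textbf{3} (1987).

\bibitem[Whi34]{whitney} H. Whitney, \emph{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc. \textbf{36} (1934).

\bibitem[YLG+24]{ye} H. Ye, R. Li, Y. Gu, Y. Lu, D. He and L. Wang, \emph{$\widetilde O(N^2)$ representation of general continuous anti-symmetric function}, arXiv:2402.15167.

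\end{thebibliography}

\end{document}
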